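# Convergence theorems for two nonexpansive mappings without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two nonexpansive self-mappings, with a common fixed point, of a weakly compact convex set in a strictly convex Banach space satisfying Opial's condition. We prove that their Das–Debata iterates converge weakly to a common fixed point if the coefficients stay in a compact subinterval of $(0,1)$, or satisfy a weaker averaged condition. This removes uniform convexity from the Opial case of a theorem of Takahashi and Tamura. Neither strict convexity nor weak compactness can be omitted, and the iterates need not be asymptotically regular. In the Fréchet differentiable case of their theorem, uniform convexity cannot be replaced by strict convexity.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E$. We call $T:C\to C$ nonexpansive when $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$, and we write $F(T)$ for its fixed point set. Given $S,T:C\to C$, the scheme of Das and Debata [3] starts from $x_1\in C$ and sets
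$$x_{n+1}=\alpha_nS[\beta_nTx_n+(1-\beta_n)x_n]+(1-\alpha_n)x_n,\tag{1.1}$$
where $\alpha_n,\beta_n\in[0,1]$. Suppose that $S,T$ are nonexpansive, $F(S)\cap F(T)\ne\emptyset$ and $\alpha_n,\beta_n\in[a,b]\subset(0,1)$. Takahashi and Tamura [15, Theorem 3.3] proved that $\{x_n\}$ converges weakly to a common fixed point if $E$ is uniformly convex and either satisfies Opial's condition or has a Fréchet differentiable norm. They also proved strong convergence when $E$ is only strictly convex and $S(C)\cup T(C)$ is relatively compact [15, Theorem 4.3].

Suzuki and Takahashi [14] relaxed the conditions on the coefficients for $S=T$. In theorems of this kind, Fréchet differentiability was later replaced by the Kadec–Klee property of the dual; see García Falset, Kaczor, Kuczumow and Reich [10] and, for two mappings, Thianwan [16]. These results retain uniform convexity. For a single averaged mapping, Ishikawa [11] and Edelstein and O'Brien [7] showed that bounded orbits are asymptotically regular in every normed space, which gives weak convergence on weakly compact convex sets under Opial's condition. This covers (1.1) with constant coefficients in a strictly convex space; compare Emmanuele [9]. Dye, Kuczumow, Lin and Reich [5] studied products of finitely many nonexpansive mappings under Opial's condition and additional assumptions on the mappings. To our knowledge, weak convergence of (1.1) for arbitrary $\alpha_n,\beta_n\in[a,b]$ was not known in strictly convex reflexive spaces with Opial's condition.

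We prove it here. In fact, we require only the following of the coefficients:
$$\begin{gathered}\alpha_n\in[0,b]\text{ with }b<1,\qquad \beta_n\in[0,1],\qquad \sum_n\alpha_n=\infty,\\ \text{and for some }L,\delta>0,\qquad \sum_{j=n}^m\alpha_j\ge L\ \Longrightarrow\ \sum_{j=n}^m\alpha_j\beta_j(1-\beta_j)\ge\delta .\end{gathered}\tag{1.2}$$
This holds when $\alpha_n,\beta_n\in[a,b]\subset(0,1)$. It also allows $\alpha_n\to0$, and $\beta_n\in\{0,1\}$ for infinitely many $n$. Our main result, Theorem 3.3, says that in a strictly convex space, under (1.2), the iterates converge weakly to a common fixed point whenever one exists and they lie in a weakly compact set satisfying Opial's condition. It contains both the Opial case of [15, Theorem 3.3] and [15, Theorem 4.3].

The usual proof, by asymptotic regularity and demiclosedness, is not available. Indeed, all three of $\|x_n-Sx_n\|$, $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ can have positive lower limits (Theorem 5.4). We use instead the asymptotic radius, in the spirit of Edelstein [6], as a Lyapunov function on the space of ultrafilters. We combine it with an estimate for consecutive iterates related to those in [7, 11].

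In the Fréchet differentiable case we improve only the conditions on the coefficients, by the classical method (Theorem 3.4). We show that strict convexity does not suffice there, even in a uniformly smooth space (Theorem 5.5).

## 2. Preliminaries

We write $I$ for the identity, $\rightharpoonup$ for weak convergence and $\overline{\rm co}$ for the closed convex hull. The space $E$ is strictly convex if its unit sphere contains no nondegenerate segment. We say that a set $K\subset E$ satisfies *Opial's condition* [12] if
$$\liminf_n\|v_n-v\|<\liminf_n\|v_n-y\|$$
whenever $v_n\in K$, $v_n\rightharpoonup v$ and $y\in E\setminus\{v\}$. Every norm compact set satisfies it.

Let $\Omega=\beta\mathbb N\setminus\mathbb N$ be the compact space of free ultrafilters on $\mathbb N$. For a sequence $\{a_k\}$ in a compact Hausdorff space, the map $U\mapsto\lim_Ua_k$ is continuous on $\Omega$, and it is constant exactly when $\{a_k\}$ converges. The map $k\mapsto k+1$ induces a continuous map $\sigma:\Omega\to\Omega$ with $\lim_{\sigma U}a_k=\lim_Ua_{k+1}$.

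**Lemma 2.1.** *Let $\{y_k\}$ lie in a weakly compact set satisfying Opial's condition, and let $z$ be its weak limit along $U\in\Omega$. Then $\lim_U\|y_k-z\|<\lim_U\|y_k-v\|$ for every $v\ne z$.*

*Proof.* The weak closure of $\{y_k\}$ is a weakly compact subset of a separable space, so it is weakly metrizable. Hence there is a subsequence that converges weakly to $z$ and along which both norms tend to their $U$-limits. Apply Opial's condition to this subsequence. □

**Lemma 2.2.** *Suppose that $E$ is strictly convex and $D\subset E$ is compact, or that $E$ is uniformly convex and $D$ is bounded. Let $w\in E$ and $\varepsilon>0$. Then there is $M>0$ such that*
$$t(1-t)\|x-y\|\le\varepsilon t+M\big(\|x-w\|-\|(1-t)x+ty-w\|\big)$$
*for all $t\in[0,1]$ and all $x,y\in D$ with $\|y-w\|\le\|x-w\|$.*

*Proof.* Denote the difference of norms on the right by $h(t)$. The function $h$ is concave and nonnegative on $[0,1]$, so $h(t)\ge2t(1-t)h(1/2)$. The assertion is clear if $\|x-y\|<\varepsilon$. On the remaining pairs, $h(1/2)$ has a lower bound $\eta>0$, by strict convexity and compactness or by uniform convexity. Take $M>\operatorname{diam}D/(2\eta)$. □

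The next lemma allows us to treat many small steps as one.

**Lemma 2.3.** *Let $R_n:C\to C$ be nonexpansive mappings with a common fixed point, such that $\{R_nx:n\in\mathbb N\}$ is relatively compact for each $x\in C$. For $\alpha_n\in[0,1]$ put*
$$T_n=\alpha_nR_n+(1-\alpha_n)I,\qquad T_{m,n}=T_{m-1}\cdots T_n,\qquad T_{n,n}=I.$$
*If $D\subset C$ is relatively compact and $t>0$, then $\bigcup_nR_n(D)$ and*
$$D(t)=\Big\{T_{m,n}x:\ x\in D,\ n\le m,\ \sum_{j=n}^{m-1}\alpha_j\le t\Big\}$$
*are relatively compact.*

*Proof.* Taking finite nets in $D$ shows that $\bigcup_nR_n(D)$ is totally bounded. Consequently $\bigcup_nT_n(D)$ is also relatively compact.

The set $A=D(1/8)$ is bounded because there is a common fixed point. Let $B$ be the closed unit ball, and let $\chi$ be the infimum of those $\rho>0$ for which $A\subset K+\rho B$ with some compact $K$. If $\rho>\chi$, then finitely many balls of radius $2\rho$ with centers $a_i\in A$ cover $A$. The set
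$$K_1=\overline{\rm co}\big(\{0\}\cup\{R_na_i-a_i\}_{n,i}\big)$$
is compact, and $(R_n-I)(A)\subset K_1+4\rho B$ for all $n$. The identity
$$T_{m,n}x=x+\sum_{j=n}^{m-1}\alpha_j(R_j-I)T_{j,n}x$$
now gives $A\subset\overline D+\frac18K_1+\frac\rho2B$. Thus $\chi\le\chi/2$, so $\chi=0$ and $A$ is relatively compact.

Put $A'=\bigcup_nT_n(A)$, which is relatively compact by the first paragraph. Splitting a product just after the sum of its coefficients first exceeds $1/8$, we get $D(t+1/8)\subset A\cup A'(t)$. Induction on $k$, for all $D$ simultaneously, proves the assertion for $t=k/8$ and hence for all $t$. □

We also use three known results. The first is proved at the beginning of [15, Section 3]. The other two are due to Browder [2] and Reich [13]; for the last formulation see [15, Lemma 2.1].

**Lemma 2.4.** *Let $S$, $T$ and $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$.*

(i) *If $E$ is strictly convex, $F(S)\cap F(T)\neq\emptyset$ and $0<\beta<1$, then $F(S[\beta T+(1-\beta)I])=F(S)\cap F(T)$.*

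(ii) *If $E$ is uniformly convex, $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

(iii) *Let $E$ be uniformly convex with a Fréchet differentiable norm, let $F=\bigcap_nF(T_n)\ne\emptyset$, and let $x_1\in C$, $x_{n+1}=T_nx_n$. Then $F\cap\bigcap_n\overline{\rm co}\{x_m:m\ge n\}$ has at most one point.*

## 3. Weak convergence theorems

We begin with a theorem on products of averaged mappings, which makes no convexity assumption on the norm. Its condition (b) is a sequential form of the paracontraction property used in finite dimensions by Elsner, Koltracht and Neumann [8].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$. Let $V_k=\lambda I+(1-\lambda)W_k$, where $0<\lambda<1$ and each $W_k:C\to C$ is nonexpansive. Let $F\subset\bigcap_kF(V_k)$ and $w\in F$. Assume that*

(a) *$\{V_kx:k\in\mathbb N\}$ is relatively compact for each $x\in C$;*

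(b) *for each $x\in C\setminus F$ there is $l\in\mathbb N$ such that*
$$\limsup_k\|V_{k+l-1}\cdots V_kx-w\|<\|x-w\|.$$

*Let $y_1\in C$ and $y_{k+1}=V_ky_k$. If $\{y_k\}$ lies in a weakly compact set satisfying Opial's condition, then it converges weakly to a point of $F$.*

*Proof.* For $U\in\Omega$, let $z(U)\in C$ be the weak limit of $\{y_k\}$ along $U$, and put
$$\rho(U,v)=\lim_U\|y_k-v\|,\qquad r(U)=\inf_{v\in E}\rho(U,v).$$
The map $z$ is continuous into the weak topology. The function $r$ is upper semicontinuous, being an infimum of continuous functions. By Lemma 2.1, the infimum is attained at $z(U)$ and nowhere else.

By (a), the norm limit $V_Uv=\lim_UV_kv$ exists for $v\in C$, and
$$\rho(\sigma U,V_Uv)=\lim_U\|V_ky_k-V_kv\|\le\rho(U,v).$$
Taking $v=z(U)$, we obtain
$$r(\sigma U)\le r(U),\quad\text{and equality implies }z(\sigma U)=V_Uz(U).\tag{3.1}$$

We first show that *every nonempty closed set $\Gamma\subset\Omega$ with $\sigma\Gamma\subset\Gamma$ contains some $U$ with $z(U)\in F$*. By compactness, $\Gamma_0=\bigcap_{j\ge0}\sigma^j\Gamma$ is nonempty and $\sigma\Gamma_0=\Gamma_0$. Let $s$ be the maximum of $r$ on $\Gamma_0$. The sets
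$$\{U\in\Gamma_0:r(\sigma^jU)\ge s\},\qquad j\ge0,$$
are closed and nonempty, and they decrease by (3.1). Their intersection $\Gamma_1$ is therefore nonempty and compact. Moreover, $\sigma\Gamma_1\subset\Gamma_1$ and $r=s$ on $\Gamma_1$. So (3.1) gives $z(\sigma^{l+1}U)=\lim_UV_{k+l}z(\sigma^lU)$ for $U\in\Gamma_1$ and $l\ge0$. By induction and nonexpansiveness,
$$z(\sigma^lU)=\lim_UV_{k+l-1}\cdots V_kz(U)\quad\text{in norm}\qquad(U\in\Gamma_1,\ l\ge1).$$
Choose $U\in\Gamma_1$ minimizing the lower semicontinuous function $\|z(U)-w\|$ on $\Gamma_1$. Then, for every $l$,
$$\limsup_k\|V_{k+l-1}\cdots V_kz(U)-w\|\ge\|z(\sigma^lU)-w\|\ge\|z(U)-w\|.$$
By (b), $z(U)\in F$, as claimed.

Next let $p\in F$. The numbers $c_k=\|y_k-p\|$ decrease to a limit $c$. We show that, for any fixed $\mu_0,\dots,\mu_m\ge0$ with sum $1$,
$$\lim_k\Big\|\sum_{j=0}^m\mu_jy_{k+j}-p\Big\|=c.\tag{3.2}$$
Fix $k$, choose $f\in E^*$ with $\|f\|\le1$ and $f(y_{k+m}-p)=c_{k+m}$, and put $e_j=c_k-f(y_{k+j}-p)$. Since $\|W_{k+j}y_{k+j}-p\|\le c_k$, we have
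$$e_{j+1}=\lambda e_j+(1-\lambda)\big(c_k-f(W_{k+j}y_{k+j}-p)\big)\ge\lambda e_j.$$
Hence $e_j\le\lambda^{-m}(c_k-c_{k+m})$ for $0\le j\le m$. It follows that
$$c_k\ge\Big\|\sum_{j=0}^m\mu_jy_{k+j}-p\Big\|\ge c_k-\sum_{j=0}^m\mu_je_j\ge c_k-\lambda^{-m}(c_k-c_{k+m}),$$
which proves (3.2).

Now let $U\in\Omega$ be arbitrary. Apply the first claim to the closure of $\{\sigma^jU:j\ge0\}$. By continuity of $z$, the weak closure of $\{z(\sigma^jU):j\ge0\}$ contains a point $p\in F$. Given $\varepsilon>0$, Mazur's theorem provides convex weights $\mu_0,\dots,\mu_m$ with $\|\sum_j\mu_jz(\sigma^jU)-p\|<\varepsilon$. From (3.2) and (3.1),
$$\begin{aligned}\rho(U,p)&=\lim_U\Big\|\sum_j\mu_jy_{k+j}-p\Big\|\le\sum_j\mu_j\lim_U\|y_{k+j}-z(\sigma^jU)\|+\varepsilon\\&=\sum_j\mu_jr(\sigma^jU)+\varepsilon\le r(U)+\varepsilon.\end{aligned}$$
Thus $p$ minimizes $\rho(U,\cdot)$, and so $z(U)=p\in F$.

Finally, $\rho(U,p)$ does not depend on $U$ when $p\in F$. If $z(U)\ne z(U')$, we would therefore have
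$$r(U)<\rho(U,z(U'))=r(U')<\rho(U',z(U))=r(U).$$
Hence $z$ is constant, and the proof is complete. □

In a strictly convex space, condition (b) can be replaced by a condition on displacements.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a strictly convex Banach space, let $R_n:C\to C$ be nonexpansive, and let $\emptyset\ne F\subset\bigcap_nF(R_n)$. Let $\alpha_n\in[0,b]$ with $b<1$ and $\sum_n\alpha_n=\infty$. Assume that*

(i) *$\{R_nx:n\in\mathbb N\}$ is relatively compact for each $x\in C$;*

(ii) *for each $x\in C\setminus F$ there are $L_x,\delta_x>0$ such that $\sum_{j=n}^m\alpha_j\|R_jx-x\|\ge\delta_x$ whenever $\sum_{j=n}^m\alpha_j\ge L_x$.*

*Let $x_1\in C$ and $x_{n+1}=\alpha_nR_nx_n+(1-\alpha_n)x_n$. If $\{x_n\}$ lies in a weakly compact set satisfying Opial's condition, then it converges weakly to a point of $F$.*

*Proof.* Let $p,q$ be weak subsequential limits of $\{x_n\}$. By the Eberlein–Šmulian theorem, it suffices to show that $p=q\in F$. Choose $m_1<m_2<\cdots$ such that
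$$x_{m_{2i}}\rightharpoonup p,\qquad x_{m_{2i+1}}\rightharpoonup q,\qquad \sum_{m_i\le j<m_{i+1}}\alpha_j\ge1.$$
Cut each interval $[m_i,m_{i+1})$ successively into blocks whose $\alpha$-sum is in $[1,2)$, and join any remainder of sum less than $1$ to the last block. This gives indices $n_1<n_2<\cdots$, which include all the $m_i$, with
$$1\le\sum_{n_k\le j<n_{k+1}}\alpha_j\le3.$$
In the notation of Lemma 2.3, put $V_k=T_{n_{k+1},n_k}$ and $y_k=x_{n_k}$. It remains to check the hypotheses of Theorem 3.1.

We have $T_{m+1,n}=(1-\alpha_m)T_{m,n}+\alpha_mR_mT_{m,n}$. By induction, $V_k$ is a convex combination of nonexpansive self-mappings of $C$ in which $I$ has weight at least
$$\prod_{n_k\le j<n_{k+1}}(1-\alpha_j)\ge e^{-3/(1-b)}=:\lambda.$$
So $V_k$ has the required form. Condition (a) follows from Lemma 2.3.

To prove (b), fix $w\in F$, $x\in C\setminus F$ and an integer $l\ge L_x$. For a given $k$, put
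$$J=\{n_k,\dots,n_{k+l}-1\},\qquad v_j=T_{j,n_k}x,\qquad A_k=\sum_{j\in J}\alpha_j\|R_jv_j-v_j\|.$$
For $j\in J$ we have $\|v_j-x\|\le A_k$, and hence $\|R_jx-x\|\le\|R_jv_j-v_j\|+2A_k$. By (ii),
$$\delta_x\le(1+6l)A_k.$$
By Lemma 2.3, the points $v_j$ and $R_jv_j$, $j\in J$, lie in a compact set independent of $k$. Apply Lemma 2.2 to these pairs with $t=\alpha_j$, and sum over $J$. For each $\varepsilon>0$ we obtain $M$, independent of $k$, such that
$$\frac{(1-b)\delta_x}{1+6l}\le(1-b)A_k\le3l\varepsilon+M\big(\|x-w\|-\|V_{k+l-1}\cdots V_kx-w\|\big).$$
A sufficiently small $\varepsilon$ gives (b). Thus $\{x_{n_k}\}$ converges weakly to a point of $F$, and $p=q\in F$. □

We can now prove the main theorem.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a strictly convex Banach space $E$, and let $S,T:C\to C$ be nonexpansive with $F(S)\cap F(T)\neq\emptyset$. Let $\{x_n\}$ be given by (1.1), with coefficients satisfying (1.2). If $\{x_n\}$ lies in a weakly compact set satisfying Opial's condition, then it converges weakly to a point of $F(S)\cap F(T)$.*

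*In particular, this conclusion holds for every $x_1\in C$ if $E$ satisfies Opial's condition and either $E$ is reflexive or $S(C)$ is relatively weakly compact.*

*Proof.* We apply Theorem 3.2 with $R_n=S[\beta_nT+(1-\beta_n)I]$ and $F=F(S)\cap F(T)$. Condition (i) holds because $R_nx$ lies in the image under $S$ of the segment $[x,Tx]$.

Let $x\in C\setminus F$. The function
$$g(\beta)=\|S[\beta Tx+(1-\beta)x]-x\|$$
is continuous, and it is positive on $(0,1)$ by Lemma 2.4(i). Put $\theta=\delta/(2L+2)$, and choose $\gamma>0$ such that $g(\beta)\ge\gamma$ whenever $\beta(1-\beta)\ge\theta$.

Any interval of integers with $\alpha$-sum at least $L$ contains an interval $J$ with $\alpha$-sum in $[L,L+1]$. The indices in $J$ with $\beta_j(1-\beta_j)<\theta$ contribute at most $\delta/2$ to $\sum_J\alpha_j\beta_j(1-\beta_j)$. By (1.2), the other indices in $J$ have $\alpha$-sum at least $\delta/2$. Hence $\sum_J\alpha_jg(\beta_j)\ge\gamma\delta/2$. This proves (ii), and the first assertion follows.

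For the second assertion, note that $\{x_n\}$ is bounded and lies in $\overline{\rm co}(\{x_1\}\cup S(C))$. It is therefore relatively weakly compact, by reflexivity or by the Krein–Šmulian theorem. □

For example, the $\ell_2$-sum of any sequence of finite-dimensional strictly convex spaces is reflexive and strictly convex, and satisfies Opial's condition. So Theorem 3.3 applies to $(\sum_{n\ge2}\ell_n^n)_{\ell_2}$, which has no equivalent uniformly convex norm.

Further, every separable Banach space has an equivalent norm satisfying Opial's condition [4]. Add to this norm the term $(\sum_k2^{-k}f_k(x)^2)^{1/2}$, where the unit functionals $f_k$ separate points. The new norm is strictly convex. It still satisfies Opial's condition, because the added term tends to zero along weakly null sequences. Thus every separable Banach space can be renormed so that Theorem 3.3 applies on all its weakly compact convex sets.

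The classical argument shows that (1.2) also suffices in the other case of [15, Theorem 3.3].

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space with a Fréchet differentiable norm, and let $S,T:C\to C$ be nonexpansive with $F(S)\cap F(T)\ne\emptyset$. Under (1.2), the iterates (1.1) converge weakly to a point of $F(S)\cap F(T)$.*

*Proof.* Fix $w\in F(S)\cap F(T)$ and put
$$y_n=\beta_nTx_n+(1-\beta_n)x_n,\quad c_n=\|x_n-w\|,\quad d_n=\|x_n-Sy_n\|,\quad e_n=\|x_n-Tx_n\|.$$
Then $0\le\alpha_n(c_n-\|y_n-w\|)\le c_n-c_{n+1}$. By Lemma 2.2, for each $\varepsilon>0$ there is $M$ such that
$$\max\{(1-b)\alpha_nd_n,\ \alpha_n\beta_n(1-\beta_n)e_n\}\le\varepsilon\alpha_n+M(c_n-c_{n+1}).$$
Let $J_n$ be the shortest interval starting at $n$ with $\alpha$-sum at least $L$. Summing over $J_n$, and letting first $n\to\infty$ and then $\varepsilon\to0$, we get
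$$A_n:=\sum_{j\in J_n}\alpha_j\big(d_j+\beta_j(1-\beta_j)e_j\big)\to0.$$
By (1.2), some $j\in J_n$ satisfies $d_j+e_j\le A_n/\delta$. Also $\|x_j-x_n\|\le A_n$ and $\|x_j-Sx_j\|\le d_j+e_j$. Hence $\|x_n-Sx_n\|$ and $\|x_n-Tx_n\|$ are at most $(2+1/\delta)A_n$.

By Lemma 2.4(ii), all weak subsequential limits are common fixed points. By Lemma 2.4(iii), applied to the mappings defining (1.1), there is only one such limit. □

## 4. A strong convergence theorem

Theorem 3.3 also yields the following extension of [15, Theorem 4.3].

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a strictly convex Banach space, and let $S,T:C\to C$ be nonexpansive with $F(S)\cap F(T)\ne\emptyset$. If $S(C)$ is relatively compact and (1.2) holds, then the iterates (1.1) converge strongly to a point of $F(S)\cap F(T)$.*

*Proof.* The iterates lie in $\overline{\rm co}(\{x_1\}\cup S(C))$. This set is norm compact, so it satisfies Opial's condition and its weak and norm topologies agree. Apply Theorem 3.3. □

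## 5. Counterexamples

We first examine the hypotheses of Theorem 3.3.

**Theorem 5.1.** *Let $E$ be a reflexive Banach space satisfying Opial's condition, and fix coefficients satisfying (1.2). The following are equivalent:*

(i) *$E$ is strictly convex;*

(ii) *for every nonempty closed convex $C\subset E$, all nonexpansive $S,T:C\to C$ with a common fixed point, and every $x_1\in C$, the iterates (1.1) converge weakly to a common fixed point.*

*Proof.* Theorem 3.3 shows that (i) implies (ii). If (i) fails, there are distinct unit vectors $u,v$ and a unit functional $f$ with $f(u)=f(v)=1$. On the triangle with vertices $0,u,v$, put $Sx=f(x)u$ and $Tx=f(x)v$. These mappings are nonexpansive, and their only common fixed point is $0$. For $x_1=u$, however, $f(x_n)=1$ for all $n$. □

**Remark 5.2.** Weak compactness cannot be omitted. The space $\ell_1$ with the norm $\|x\|_1+\|x\|_2$ is strictly convex, and it satisfies Opial's condition by Schur's theorem. Let $S$ be the right shift, $T=I$ and $x_1=(1,0,0,\dots)$. The only common fixed point is $0$, but the coordinates of each $x_n$ have sum $1$.

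As for the coefficients, take $E=\mathbb R$, $Sx=|x|$, $Tx=-x$ and $x_1=1$. Then
$$x_{n+1}=(1-2\alpha_n\min\{\beta_n,1-\beta_n\})x_n.$$
So, when $\alpha_n\le b<1$, the condition $\sum_n\alpha_n\beta_n(1-\beta_n)=\infty$ is necessary for the conclusion to hold for all pairs. Condition (1.2) is a uniform form of it. We do not know whether divergence alone suffices in Theorem 3.3.

The last two examples use a construction of Bauschke and Tung [1, Theorem 7.1, with Section 3.1 and Example 5.3]. Index the coordinates of $\ell_2$ by $k\ge0$, and let $\|\cdot\|$ be its usual norm. They construct a firmly nonexpansive mapping $G:\ell_2\to\ell_2$, that is, one for which $2G-I$ is nonexpansive, with $G0=0$. It has an orbit $a_{n+1}=Ga_n$ of the form
$$a_n(k)=\rho_ne^{-t_n^2}\sqrt{2^k/k!}\;t_n^k,\qquad t_n=\frac18\sum_{j=1}^{n-1}\frac1j,$$
where $\rho_n=\|a_n\|$ decreases to a limit $\rho>0$. We need a damped version of this example.

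**Lemma 5.3.** *There are $\varepsilon_k\in(0,1/10]$ with $\varepsilon_k\to0$, a mapping $Q:\ell_2\to\ell_2$ with $F(Q)=\{0\}$ and*
$$\sum_k\frac{(Qu-Qv)(k)^2}{1-\varepsilon_k}\le\|u-v\|^2\qquad(u,v\in\ell_2),\tag{5.1}$$
*and a sequence $w_{n+1}=\frac12(w_n+Qw_n)$ such that $w_n\rightharpoonup0$, $w_n-Qw_n\to0$ and $\|w_n\|$ decreases to some $c>0$.*

*Proof.* Since $t_n\ge\frac18\log n$, the sum $s_k=\sum_n|a_n(k)|$ is finite for each $k$. Choose $\varepsilon_k\in(0,1/10]$ tending to zero with $3\sum_k\varepsilon_ks_k\le\rho$. Put $R=2G-I$ and
$$(Qu)(k)=\sqrt{1-\varepsilon_k}\,(Ru)(k).$$
Then (5.1) holds, $Q0=0$, and $\|Qu\|<\|u\|$ for $u\neq0$.

Take $w_1=a_1$. Since $(I+Q)/2$ is nonexpansive and $Ra_j=2a_{j+1}-a_j$, we have
$$\|w_n-a_n\|\le\frac12\sum_{j<n}\|Qa_j-Ra_j\|\le\frac32\sum_k\varepsilon_ks_k\le\frac\rho2.$$
Thus $\|w_n\|\ge\rho/2$. The parallelogram law gives
$$\|w_{n+1}\|^2\le\|w_n\|^2-\tfrac14\|w_n-Qw_n\|^2.$$
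The remaining assertions follow from this inequality and Lemma 2.4(ii). □

The next theorem shows that the iterates in Theorem 3.3 need not be approximate fixed points.

**Theorem 5.4.** *There are a strictly convex reflexive space $(E,|\cdot|)$ satisfying Opial's condition, nonexpansive mappings $S,T:E\to E$ with $F(S)\cap F(T)=\{0\}$, and iterates (1.1) with $\alpha_n,\beta_n\in[2/3,3/4]$, such that*
$$|x_{n+1}-x_n|,\qquad|x_n-Sx_n|,\qquad|x_n-Tx_n|$$
*all have positive lower limits.*

*Proof.* Give $E=\ell_2\times\ell_2$ the equivalent norm
$$|(u,v)|^2=(\|u\|+\|v\|)^2+\sum_k\varepsilon_k\big(u(k)^2+v(k)^2\big).$$
The last sum is a positive definite quadratic form, so this norm is strictly convex. To check Opial's condition, let $(u_n,v_n)\rightharpoonup0$ and $(u,v)\ne0$. Pass to a subsequence along which $|(u_n-u,v_n-v)|$ tends to its lower limit, $\|u_n\|\to A$ and $\|v_n\|\to B$. Since $\varepsilon_k\to0$,
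$$\lim|(u_n,v_n)|=A+B<\sqrt{A^2+\|u\|^2}+\sqrt{B^2+\|v\|^2}\le\lim|(u_n-u,v_n-v)|.$$

Put $S(u,v)=(v,u)$ and $T(u,v)=(Q(u+v),0)$. Then $S$ is an isometry, and $T$ is nonexpansive by (5.1) and the inequality $1+\varepsilon_k\le(1-\varepsilon_k)^{-1}$. Their only common fixed point is $0$.

Let $(\alpha_n,\beta_n)$ be $(3/4,2/3)$ for odd $n$ and $(2/3,3/4)$ for even $n$. Take $x_1=(w_1,0)$, and write $x_n=(u_n,v_n)$ and $d_n=u_n-v_n$. Since $\alpha_n\beta_n=1/2$, the scheme (1.1) gives
$$u_n+v_n=w_n,\qquad d_{n+1}=\big(\tfrac32-2\alpha_n\big)d_n-\tfrac12Qw_n.$$
By Lemma 5.3, $d_n+\frac12w_n\to0$ along even $n$, and $d_n+\frac7{12}w_n\to0$ along odd $n$. As $|(u,v)|\ge\|u-v\|$, the three lower limits are at least $c/12$, $c$ and $3c/2$, respectively. □

Finally, we show that Opial's condition in Theorem 3.3 cannot be exchanged for Fréchet differentiability.

**Theorem 5.5.** *There are a strictly convex, uniformly smooth space $E$ isomorphic to $\ell_2$, a nonexpansive mapping $S:E\to E$ with $F(S)=\{0\}$, and a point $x_1\in E$, such that the iterates (1.1) with $T=I$ and $\alpha_n=\beta_n=1/2$ do not converge weakly.*

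*Proof.* Let $E=\mathbb R\times\ell_2$. For $|s|<3$ put
$$\Phi(s,u)=\sum_k\frac{u(k)^2}{1-\varepsilon_ks^2}+\big(\max\{|s|-1,0\}\big)^2.$$
Each term is convex, because $(\xi,h)\mapsto\xi^2/h$ is convex and nonincreasing in $h>0$, while $1-\varepsilon_ks^2$ is concave. The denominators exceed $1/10$, and $\Phi$ has a Fréchet derivative that is Lipschitz on bounded subsets of the strip $|s|<3$.

The set $\{\Phi\le1\}$ is a closed symmetric convex neighborhood of $0$ on which $|s|\le2$ and $\|u\|\le1$. It is therefore the unit ball of an equivalent norm $N$. The unit sphere is $\{\Phi=1\}$, and $N(s,u)\ge\|u\|$.

On the unit sphere, convexity gives $\Phi'(x)x\ge1$. The implicit function theorem then gives $N'(x)=\Phi'(x)/(\Phi'(x)x)$. This is Lipschitz on the sphere, so $N$ is uniformly smooth.

Suppose that $(s,u)$, $(s',u')$ and their midpoint $(\bar s,\bar u)$ all lie on the sphere. Then each term of $\Phi$ satisfies the midpoint convexity inequality with equality. If $s\ne s'$, then $|\bar s|<2$, so $\bar u(k)\ne0$ for some $k$. For this $k$, strict concavity of $1-\varepsilon_ks^2$ makes the inequality strict, a contradiction. Hence $s=s'$, and then $u=u'$. So $N$ is strictly convex.

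Since $w_n\rightharpoonup0$ and $\|w_n\|\ge c$, there is a subsequence with $\|w_{n_i}-w_{n_j}\|\ge c$ for $i\neq j$. Let $\varphi(u)$ be the distance in $\ell_2$ from $u$ to $\{0\}\cup\{w_{n_{2i}}:i\ge1\}$, and put
$$S(s,u)=(\varphi(u),Qu).$$
Then $F(S)=\{0\}$. If $d=\|u-u'\|>0$, then $|\varphi(u)-\varphi(u')|\le d$, and (5.1) gives
$$\Phi\big(d^{-1}[S(s,u)-S(s',u')]\big)\le1.$$
Consequently
$$N(S(s,u)-S(s',u'))\le\|u-u'\|\le N(s-s',u-u'),$$
and this also holds when $u=u'$. Thus $S$ is nonexpansive.

Starting from $x_1=(0,w_1)$, we get $x_n=(s_n,w_n)$ with $2s_{n+1}-s_n=\varphi(w_n)$. But $\varphi(w_{n_{2i}})=0$ and $\varphi(w_{n_{2i+1}})\ge c$. Hence $\{s_n\}$ diverges, and $\{x_n\}$ does not converge weakly. □
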